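\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{On the worst-case settling time of node-wise power-law consensus algorithms for networks switching among connected undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the worst-case settling time depends on the number of agents $n$ and on the dwell time $\tau$, for consensus algorithms in which each first-order agent applies a nonlinear function to the sum of its neighbor errors. The function is nondecreasing, and its magnitude is comparable to $|s|^p$ with $0<p<1$ (finite-time class) or to $|s|^p+|s|^q$ with $0\le p<1<q$ (fixed-time class). The network switches among connected undirected graphs with edge weights at least one.

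Let $S$ be the order of the worst case on static networks. As long as $S/\tau\le e^{cn}$, for a constant $c>0$, the worst case on dynamic networks is $S(1+S/\tau)^{\gamma-1}$ up to constant factors. Here $\gamma=\frac1{1-p}$ in the first class and $\gamma=\frac1{1-p}+\frac1{q-1}$ in the second. Without a dwell time the worst case is $Se^{\Theta(n)}$. The lower bounds are attained by periodic switching among rings. For instance, $p=\frac12$ and $q=\frac32$ give order $n^2$ on static networks and order $n^8$ under any fixed positive dwell time. Necessary and sufficient bounds on the gain for predefined-time consensus follow, together with a worst-case comparison with the algorithms that apply the nonlinearity on each edge.
\end{abstract}

\noindent\textbf{Keywords:} Finite-time consensus, fixed-time consensus, predefined-time consensus, dynamic networks, dwell time, lower bounds

\section{Introduction}

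In the consensus problem, agents that exchange information only with their neighbors must agree on a common value. For first-order agents the linear protocol achieves this asymptotically. If the graphs are undirected and connected, its guaranteed rate is set by their smallest algebraic connectivity, however fast they switch (Olfati-Saber and Murray, 2004).

Nonlinear protocols can reach exact agreement in finite time (Cort\'es, 2006; Wang and Xiao, 2010), and even within a time that is independent of the initial state (Parsegov et al., 2013; Zuo and Tie, 2014). There are two usual constructions. An \emph{edge-wise} protocol applies a nonlinear function to the error with each neighbor and adds the results. A \emph{node-wise} protocol adds the errors first and applies the function once. Edge-wise protocols with an odd function preserve the average and have a common quadratic Lyapunov function, so their settling-time estimates survive switching. This argument is not available for node-wise protocols. The preprint version of Wang and Xiao (2010) left their analysis under switching for future research.

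G\'omez-Guti\'errez et al.\ (2020) studied node-wise protocols on dynamic networks by homogeneity methods, which give no bound on the settling time. Their simulations on switching rings suggested that the settling time grows more slowly with the size of the network than for edge-wise protocols. Aldana-L\'opez et al.\ (2019a, 2019b) obtained gains that enforce a predefined settling time. For edge-wise protocols these gains apply to dynamic networks, but for node-wise protocols they apply only to static ones. How long a node-wise protocol can take on a large dynamic network has thus remained unresolved.

Switching is known to cause exponential slowdowns for random walks and equal-neighbor averaging on undirected graphs (Avin et al., 2008; Olshevsky and Tsitsiklis, 2013). Those slowdowns are caused by changes in the vertex degrees, so they do not occur when the network is always a ring.

\subsection{Paper contribution}

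This work answers the question for power-law nonlinearities and connected undirected graphs. Theorem~\ref{th:main} gives upper and lower bounds on the worst-case settling time for every $n\ge3$ and every dwell time. The bounds agree up to constant factors unless the dwell time is exponentially small relative to the static settling time. In the remaining range, both show a slowdown that is exponential in $n$.

The main step is the lower bound. It uses only rings with unit weights, so the degrees and the Laplacian spectrum never change. The switching signal is periodic and fixed in advance. For a fixed dwell time (and a fixed initial disagreement, in the finite-time class), the number of different rings is bounded independently of $n$.

Three consequences are derived.
\begin{enumerate}
\item In the fixed-time class, the least gain that guarantees consensus by time $T_c$ has order $(n^2/T_c)(1+T_c/\tau)^{1-1/\gamma}$, provided $T_c/\tau\le e^{cn}$. Here $\gamma=\frac1{1-p}+\frac1{q-1}$.
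\item Fix the dwell time and an odd continuous nonlinearity. In the finite-time class, with fixed initial disagreement, the node-wise worst case grows more slowly with $n$ than the edge-wise one exactly when $p<\sqrt2-1$. In the fixed-time class it always grows faster.
\item The settling time under switching cannot be bounded by adding the static bounds of the graphs involved (Remark~\ref{rem:sum}).
\end{enumerate}

Section~\ref{sec:prelim} introduces the setting and reviews the available estimates. Section~\ref{sec:main} proves the main result. Section~\ref{sec:bench} compares the two kinds of protocol and derives the required gain. Section~\ref{sec:concl} lists the questions that remain open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}

Unless otherwise stated, a graph is undirected, has vertex set $\{1,\dots,n\}$ with $n\ge3$, and has weights $a_{ij}=a_{ji}\ge1$ on its edges and $a_{ij}=0$ elsewhere. Its Laplacian $\Q$ is given by $(\Q x)_i=\sum_ja_{ij}(x_i-x_j)$. A \emph{ring} is a cycle with unit weights that visits all $n$ vertices, in any order.

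Disagreement is measured by
\[
V(x)=\max_i x_i-\min_i x_i .
\]
On a connected graph,
\begin{equation}\label{eq:graph}
V(x)^2\le n\,x^T\Q x,\qquad x^T\Q x\le\tfrac12V(x)\,\|\Q x\|_1 .
\end{equation}
The first inequality is the Cauchy--Schwarz inequality along a path from a minimizer of $x$ to a maximizer. For the second, subtract from $x$ the midpoint of its range, which changes neither side.

\begin{definition}
A dynamic network is a piecewise constant assignment of a graph to each time $t\ge0$, with finitely many switchings in each bounded interval. It has dwell time $\tau\ge0$ if every maximal interval of constancy has length at least $\tau$. It is called connected if all its graphs are connected.
\end{definition}

Thus $\tau=0$ means arbitrary switching.

\subsection{Finite-time and Fixed-time Protocols}

The node-wise protocol is
\begin{equation}\label{eq:node}
\dot x_i=f_i(e_i),\qquad e_i=\sum_ja_{ij}(t)(x_j-x_i),
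\end{equation}
so that $e=-\Q x$. The edge-wise protocol, used only for comparison, is
\begin{equation}\label{eq:edge}
\dot x_i=\sum_ja_{ij}(t)f(x_j-x_i).
\end{equation}

\begin{definition}\label{def:class}
Let $0<\alpha\le\beta$. Assume that each $f_i$ is nondecreasing, $f_i(0)=0$, and
\begin{equation}\label{eq:sector}
\alpha\,g(|s|)\le|f_i(s)|\le\beta\,g(|s|)\qquad\text{for all }s,
\end{equation}
where $g(0)=0$. The protocol belongs to
\begin{itemize}
\item the finite-time class if $g(s)=s^p$ for $s>0$, with $0<p<1$;
\item the fixed-time class if $g(s)=s^p+s^q$ for $s>0$, with $0\le p<1<q$.
\end{itemize}
\end{definition}

Write $\lfloor s\rceil^r=|s|^r\sign(s)$. The first class contains $k\lfloor s\rceil^p$. The second contains $k_1\lfloor s\rceil^p+k_2\lfloor s\rceil^q$, also with intermediate powers added. The case $p=0$ covers fixed-time protocols with a sign term, such as the node-wise protocol of Aldana-L\'opez et al.\ (2019a). The functions $f_i$ need not be odd or equal to each other.

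Let $\mathcal P$ be the set of positive exponents in $g$, that is, $\{p\}$, $\{p,q\}$ or $\{q\}$. In the finite-time class we put $q=2$ as an auxiliary constant. Then, in both classes,
\begin{equation}\label{eq:doubling}
g(\lambda s)\le\lambda^qg(s)\qquad(\lambda\ge1,\ s\ge0).
\end{equation}
Throughout, $c$ and $C$ denote positive constants that depend only on $p,q,\alpha,\beta$. They may change from one occurrence to the next.

A solution of \eqref{eq:node} is a locally absolutely continuous function with $\dot x_i\in[f_i(e_i-),f_i(e_i+)]$ almost everywhere. This includes all Filippov solutions, and it is the usual notion when the $f_i$ are continuous. Solutions exist from every initial state (Filippov, 1988). They are global on connected networks, by Lemma~\ref{lem:contract}. For almost every $t$,
\begin{equation}\label{eq:order}
s<e_i\ \Rightarrow\ \dot x_i\ge f_i(s),\qquad\qquad s>e_i\ \Rightarrow\ \dot x_i\le f_i(s).
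\end{equation}
If $e_i\ne0$, then $\dot x_i$ has the sign of $e_i$ and $\alpha g(|e_i|)\le|\dot x_i|\le\beta g(|e_i|)$. If $e_i=0$, then $\dot x_i=0$ when $p>0$, and $|\dot x_i|\le\beta$ when $p=0$.

\begin{remark}\label{rem:ae}
The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence, at almost every time, the maximum of finitely many such functions has the same derivative as \emph{each} function that attains it. The same holds for the minimum and for the $k$th smallest value. This will be used without further comment.
\end{remark}

\begin{definition}
The settling time of a solution is $\inf\{t:V(x(t))=0\}$. For given $f_1,\dots,f_n$, the worst-case settling time $T(n,\tau)$ is its supremum over all connected dynamic networks with dwell time $\tau$ and all solutions of \eqref{eq:node}. In the finite-time class the initial state is restricted by $V(x(0))\le V_0$, for a given $V_0>0$. In the fixed-time class it is arbitrary.
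\end{definition}

\subsection{On settling-time estimates for node-wise protocols}

Table~\ref{tab:prior} summarizes the closest results. None of the earlier works in it gives a lower bound under switching.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Reference & Static networks & Dynamic networks\\
\hline
Wang and Xiao (2010) & finite-time convergence & left open\\
G\'omez-Guti\'errez et al.\ (2020) & finite/fixed-time convergence & convergence, simulations\\
Aldana-L\'opez et al.\ (2019a) & fixed-time bound $O(n/\lambda_2)$ & fixed-time convergence\\
Aldana-L\'opez et al.\ (2019b) & bounds in terms of $n$ and $\lambda_2$ & see Remark~\ref{rem:sum}\\
\hline
\end{tabular}
\caption{Earlier results on \eqref{eq:node}. Here $\lambda_2$ is the algebraic connectivity, which has order $n^{-2}$ on a ring.}
\label{tab:prior}
\end{table}

\section{Main Result}\label{sec:main}

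Define the static time scale $S$ and the exponent $\gamma>1$ by
\[
\begin{aligned}
S&=n^{2p}V_0^{1-p}, &\gamma&=\frac1{1-p} &&\text{(finite-time class)},\\
S&=n^2, &\gamma&=\frac1{1-p}+\frac1{q-1} &&\text{(fixed-time class)}.
\end{aligned}
\]

\begin{theorem}\label{th:main}
Let \eqref{eq:node} belong to either class of Definition~\ref{def:class}. For all $n\ge3$ and $\tau\ge0$, with $S/0=\infty$,
\begin{equation}\label{eq:main}
c\,S\min\Big\{\Big(1+\frac S\tau\Big)^{\gamma-1},\,e^{cn}\Big\}
\ \le\ T(n,\tau)\ \le\
C\,S\min\Big\{\Big(1+\frac S\tau\Big)^{\gamma-1},\,e^{Cn}\Big\}.
\end{equation}
The lower bound is attained by a constant or periodic network of rings, which depends on the $f_i$ only through $g,\alpha,\beta$. For $\tau>0$, this network uses at most $C(1+V_0^{1-p}/\tau)$ different rings in the finite-time class, and at most $C(1+1/\tau)$ in the fixed-time class.
\end{theorem}

Subsection~\ref{ss:static} estimates the progress made on one graph. Subsection~\ref{ss:upper} derives the upper bounds, and Subsection~\ref{ss:lower} constructs the slow network. Subsection~\ref{ss:disc} extends the result to intermittent connectivity.

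\subsection{Settling time over static networks}\label{ss:static}

The second part of the next lemma is an instance of the principle that order-preserving maps commuting with translations are nonexpansive (Crandall and Tartar, 1980). A direct proof is given because the $f_i$ may be discontinuous.

\begin{lemma}\label{lem:contract}
Let $x$ and $x'$ be solutions on the same connected dynamic network.
\begin{enumerate}
\item[(i)] At almost every time with $V(x)>0$, the derivative of $\max_ix_i$ is negative and that of $\min_ix_i$ is positive. If $p=0$, then $\frac d{dt}V(x)\le-2\alpha$ at these times. In all cases $V(x)$ is nonincreasing.
\item[(ii)] $V(x-x')$ is nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
If a vector $z$ is not constant, connectivity gives a maximizer $i$ that has a neighbor with a smaller value. Then $(\Q z)_i>0$. For $z=x$ this gives $e_i<0$, and so $\dot x_i\le-\alpha g(|e_i|)$. For $z=x-x'$ it gives $e_i<e_i'$, and so $\dot x_i\le\dot x_i'$ by \eqref{eq:order}. Minimizers are treated in the same way. Both statements follow from Remark~\ref{rem:ae}.
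\end{proof}

For $\tau>0$, let $\mu_0=2$, let $\mu_r=4r|1-2^{r-1}|$ for $r>0$, and define
\begin{equation}\label{eq:deltaR}
\delta=2n^2\Big(\frac{\alpha\mu_p\tau}{2n^2}\Big)^{\frac1{1-p}},\qquad
R=2n^2\Big(\frac{2n^2}{\alpha\mu_q\tau}\Big)^{\frac1{q-1}} .
\end{equation}

\begin{lemma}\label{lem:step}
If one connected graph is active on $[0,\tau)$, then
\[
V(x(\tau))\le\max\{V(x(0))-\delta,\,0\}.
\]
In the fixed-time class, also $V(x(\tau))\le R$.
\end{lemma}

\begin{proof}
Let $r\in\mathcal P$, and suppose that $V(x)\le v$ from some time on. By Jensen's inequality and \eqref{eq:graph}, the energy $E=x^T\Q x$ satisfies
\[
\dot E=-2e^T\dot x\le-2\alpha n\Big(\frac{\|e\|_1}{n}\Big)^{1+r}\le-2\alpha n\Big(\frac{2E}{nv}\Big)^{1+r}.
\]
Thus $z=2E/(nv)$ satisfies $\dot z\le-(4\alpha/v)z^{1+r}$. After a further time $t$ we have $z^r\le v/(4\alpha rt)$. Since $V(x)^2\le n^2vz/2$, the bound $V(x)\le v/2$ holds after the time
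\[
t_r(v)=\frac{(2n^2)^r\,v^{1-r}}{4\alpha r}.
\]

In the fixed-time class, $\sum_{j\ge1}t_q(2^jR)=\tau$. This proves $V(x(\tau))\le R$. If $p>0$, then $\sum_{j\ge0}t_p(2^{-j}\delta)=\tau$, so
\begin{equation}\label{eq:kill}
V(x(0))\le\delta\ \Rightarrow\ V(x(\tau))=0 .
\end{equation}
If $p=0$, then $\delta=2\alpha\tau$, and \eqref{eq:kill} follows from Lemma~\ref{lem:contract}(i).

Finally, let $V(x(0))>\delta$. Take a solution $x'$ with $x'(0)=\delta x(0)/V(x(0))$. By \eqref{eq:kill}, $x'(\tau)$ is a constant vector. Therefore
\[
V(x(\tau))=V(x(\tau)-x'(\tau))\le V(x(0)-x'(0))=V(x(0))-\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:staticlow}
On a static ring there is an admissible initial state whose settling time is at least $cS$.
\end{lemma}

\begin{proof}
Number the ring cyclically and let $x_j(0)=\frac v2\cos(2\pi j/n)$. Then $\frac34v\le V(x(0))\le v$ and $|e_j(0)|<20v/n^2$. At a maximizer $i$ of $x(t)-x(0)$ we have $e_i(t)\le e_i(0)$, and so $\dot x_i\le\beta g(20v/n^2)$. The symmetric bound holds at a minimizer. Hence
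\[
V(x(t)-x(0))\le2\beta t\,g(20v/n^2).
\]
At consensus the left side is at least $\frac34v$. Take $v=V_0$ in the finite-time class and $v=n^2$ in the fixed-time class.
\end{proof}

\subsection{Upper bounds over dynamic networks switching among connected topologies}\label{ss:upper}

\begin{proposition}\label{prop:dwell}
For $\tau>0$,
\[
T(n,\tau)\le
\begin{cases}
2\tau\lceil V_0/\delta\rceil&\text{in the finite-time class},\\
2\tau\,(1+\lceil R/\delta\rceil)&\text{in the fixed-time class}.
\end{cases}
\]
Moreover, $T(n,\tau)\le CS(1+S/\tau)^{\gamma-1}$.
\end{proposition}

\begin{proof}
Cut the time axis into intervals with lengths in $[\tau,2\tau)$ on which the graph is constant. By Lemmas~\ref{lem:contract} and~\ref{lem:step}, each interval either reduces $V$ by at least $\delta$ or brings it to zero. In the fixed-time class, $V\le R$ after the first interval. This proves the explicit bounds.

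By \eqref{eq:deltaR}, the ratio $V_0/\delta$, respectively $R/\delta$, is a constant multiple of $(S/\tau)^\gamma$. This gives the last assertion for $\tau\le S$. For $\tau>S$, use $T(n,\tau)\le T(n,S)$.
\end{proof}

For arbitrary switching we use a geometrically weighted sum of the sorted states. This device was used by Hendrickx and Tsitsiklis (2013) for cut-balanced systems.

\begin{proposition}\label{prop:arb}
$T(n,0)\le CSe^{Cn}$.
\end{proposition}

\begin{proof}
Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted states, let $\omega=2^{-q}\alpha/(4\beta)$, and put
\[
Z=\sum_{k=1}^n\omega^k\big(x_{(n)}-x_{(k)}\big)+\frac{\beta}{2\alpha}V(x).
\]
Then $cV\le Z\le CV$. Fix a time with $V>0$, outside a null set, and relabel the agents in increasing order of their states. Connectivity gives
\[
\sum_{i\le k}e_i=\sum_{i\le k<j}a_{ij}(x_j-x_i)\ge x_{k+1}-x_k\quad(k<n),\qquad\sum_{i=1}^ne_i=0 .
\]
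In particular, some $e_i$ is at least $V/n^2$. Writing $e_i^\pm$ for the positive and negative parts, we also get $e_1^-=0$ and, for $k\ge2$,
\[
e_k^-\le\sum_{i<k}e_i^+\le\max_{i<k}2^{k-i}e_i^+ .
\]
By \eqref{eq:doubling}, $g(e_k^-)\le\sum_{i<k}2^{q(k-i)}g(e_i^+)$. It follows that
\[
\sum_{k:\,e_k\ne0}\omega^k\dot x_k
\ge\sum_i\omega^ig(e_i^+)\Big(\alpha-\beta\sum_{d\ge1}(2^q\omega)^d\Big)
\ge\frac\alpha2\,\omega^ng(V/n^2).
\]
If $p>0$, the agents with $e_k=0$ have zero velocity. If $p=0$, their terms $-\omega^k\dot x_k$ add at most $\beta$ to $\dot Z$, which is offset by $\frac\beta{2\alpha}\dot V\le-\beta$. Since also $\dot x_{(n)}\le0$ and $\dot V\le0$,
\[
\dot Z\le-\frac\alpha2\,\omega^ng(cZ/n^2).
\]
The settling time is therefore at most $C\omega^{-n}n^2\int_0^{CV(x(0))/n^2}ds/g(s)\le CS\omega^{-n}$.
\end{proof}

\subsection{Lower bounds over dynamic networks switching among rings}\label{ss:lower}

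Proposition~\ref{prop:dwell} credits each dwell interval with a decrease of only $\delta$, however large the disagreement is. The next proposition shows that this is the right order.

\begin{proposition}\label{prop:slow}
There is $c_0\in(0,1]$, depending only on $p,q,\alpha,\beta$, with the following property. Let $v,\tau>0$ and let $m\ge2$ be an integer. Suppose that
\begin{equation}\label{eq:budget}
m\le c_0n,\qquad \tau\,(2^m/v)^{1-p}\le c_0n^{2p},\qquad \tau\,v^{q-1}\le c_0n^{2q},
\end{equation}
where the last condition is required only in the fixed-time class. Then there are an initial state in $\{0,v\}^n$ and a periodic network of rings, switching only at multiples of $\tau$, for which every solution has settling time at least $(2^m-2)\tau$.

The period is at most $C(\tau+v^{1-p})$ in the finite-time class and at most $C(\tau+1)$ in the fixed-time class.
\end{proposition}

The idea is that the errors $e_i$ sum to zero, but the velocities $f_i(e_i)$ need not. We arrange values along the ring in bumps. The convex flanks of a bump operate where $g(s)/s$ is large, and its concave top operates where $g(s)/s$ is much smaller. The flanks then gain more than the top loses, and rewiring uses the surplus to rebuild the bumps. The bumps are grouped in $m$ stages, each half as high as the previous one. Each stage has its losses repaid with the help of the next, so only the last and smallest stage leaks.

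\medskip
\noindent\textit{Sites and marks.} A position on the ring is called a \emph{site}. Each site carries a prescribed function of time $y$, its \emph{mark}. Up to a small error, the mark will be a lower bound for the state of the agent at that site. Let $\Delta y$ be the second difference of the marks along the ring, and put
\[
\underline f(s)=\alpha g(s)\quad(s\ge0),\qquad \underline f(s)=-\beta g(-s)\quad(s<0).
\]
This function is nondecreasing, and $\underline f\le f_i$ for every $i$. A site is \emph{valid} if $\dot y\le\underline f(\Delta y)$ between consecutive multiples of $\tau$. In particular, a site with a constant mark and $\Delta y\ge0$ is valid.

\medskip
\noindent\textit{Constants.} Choose an integer $\Gamma\ge\max_{r\in\mathcal P}2^{|1-1/r|/2}$ and put $N_*=(2\Gamma^2)^q$. Then choose positive integers $K$ and $\Lambda$, in this order, with
\[
K\ge4+4\Gamma N_*,\qquad \min\{\Lambda^{1-p},\Lambda^{q-1}\}\ge4\cdot10^qK\beta/\alpha .
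\]
For every $s>0$ there is then a $\lambda\in\{\Lambda^{-1},\Lambda\}$ such that
\begin{equation}\label{eq:gain}
\alpha\,g(\lambda s/2)\ge2K\lambda\,\beta\,g(5s).
\end{equation}
Indeed, if $s\le1$ or the class is finite-time, take $\lambda=\Lambda^{-1}$, and use $g(5s)\le2\cdot5^qs^p$ and $g(\lambda s/2)\ge\lambda^ps^p/2$. Otherwise take $\lambda=\Lambda$, and use $g(5s)\le2\cdot5^qs^q$ and $g(\lambda s/2)\ge(\lambda s/2)^q$. Inequality \eqref{eq:gain} is the step that fails for a linear protocol.

\medskip
\noindent\textit{The shape of a bump.} For each of the two values of $\lambda$, let $\rho=3+1/\lambda$. Let $\phi$ be the even $C^1$ function on $[-\rho,\rho]$ with $\phi(\rho)=0$ and
\[
\phi''=-4\ \text{ on }(0,1),\qquad\phi''=1\ \text{ on }(1,3),\qquad\phi''=\lambda\ \text{ on }(3,\rho).
\]
It decreases on $[0,\rho]$, and
\[
\phi'(\rho)=-1,\qquad\phi(2)-\phi(3)=\tfrac52,\qquad\phi(0)\le4\rho\le16\Lambda .
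\]
Fix an even $C^2$ function $w$ on $[-\rho,\rho]$ such that
\begin{itemize}
\item $w=-1$ on $[0,\frac32]$, $\ -1\le w\le0$ on $[\frac32,2]$, and $w=0$ on $[2,3]$;
\item $0\le w\le K\lambda$ on $[3,\rho]$, with $w=K\lambda$ on the closed middle half of $[3,\rho]$;
\item $w(\rho)=w'(\rho)=0$.
\end{itemize}
Finally, fix $\varepsilon>0$ such that $1/\varepsilon$ is an integer, $\varepsilon K\Lambda\le1$, and $\varepsilon|w''|\le1/(2\Lambda)$ for both values of $\lambda$. All these choices depend only on $p,q,\alpha,\beta$.

\medskip
\noindent\textit{Scales.} Define the levels $h_k=v(1-2^{-k})$ and the gaps $A_k=h_{k+1}-h_k=2^{-k-1}v$. For $0\le k<m$, put
\[
B_k=\frac{A_k}{32\Lambda},\qquad Y_k=\frac{\varepsilon B_k}{2\beta\tau},\qquad \xi_k=\min_{r\in\mathcal P}Y_k^{1/r},\qquad L_k=\sqrt{\frac{5B_k}{\xi_k}},
\]
\[
\ell_k=2\Lambda\Big\lceil\frac{L_k}{2\Lambda}\Big\rceil,\qquad s_k=\frac{B_k}{\ell_k^2},\qquad\Theta_k=\frac{\varepsilon B_k}{\beta g(5s_k)} .
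\]
The bumps of stage $k$ will have height scale $B_k$, length scale $\ell_k$ and time scale $\Theta_k$. If $p=0$, we take $c_0\le\varepsilon/(64\Lambda\beta)$, so that \eqref{eq:budget} gives $Y_k\ge1$. In all cases we then have
\[
Y_k\le g(\xi_k)\le2Y_k .
\]
Since $5s_k\le\xi_k$, it follows that $\Theta_k\ge\tau$. Let $\theta_k$ be the largest of $\tau,2\tau,4\tau,\dots$ that does not exceed $\Theta_k$.

\begin{lemma}\label{lem:scales}
The following hold.
\begin{enumerate}
\item[(i)] $\ell_k\le\Gamma\ell_{k+1}$ and $\theta_{k+1}\le N_*\theta_k$ for $k\le m-2$.
\item[(ii)] $\sum_{k<m}\ell_k\le Cn\big(c_0+\sum_{r\in\mathcal P}c_0^{1/(2r)}\big)$, with $C$ independent of $c_0$.
\item[(iii)] $\theta_k\le C(\tau+v^{1-p})$ in the finite-time class, and $\theta_k\le C(\tau+1)$ in the fixed-time class.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $B_k$ and $Y_k$ are halved when $k$ increases by one, so $L_{k+1}/L_k\in[1/\Gamma,\Gamma]$. Since $\Gamma$ is an integer, also $\ell_{k+1}/\ell_k\in[1/\Gamma,\Gamma]$. Hence $s_k\le2\Gamma^2s_{k+1}$. By \eqref{eq:doubling}, $\Theta_{k+1}\le N_*\Theta_k/2\le N_*\theta_k$.

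(ii) We have $\ell_k\le C+C\sum_{r\in\mathcal P}(\tau A_k^{r-1})^{1/(2r)}$. Each sum over $k$ is geometric. For $r=p$ it is at most $C(\tau(2^m/v)^{1-p})^{1/(2p)}$, and for $r=q$ it is at most $C(\tau v^{q-1})^{1/(2q)}$. Now apply \eqref{eq:budget}.

(iii) If $L_k>2\Lambda$, then $\ell_k\le2L_k$, so $5s_k\ge\xi_k/4$ and $\Theta_k\le2\cdot4^q\tau$. Otherwise $\ell_k=2\Lambda$ and $\Theta_k\le CB_k/g(B_k)$. The last ratio is at most $v^{1-p}$ in the finite-time class and at most $1$ in the fixed-time class.
\end{proof}

\noindent\textit{One stage.} Fix $k<m$, and take the $\lambda$ given by \eqref{eq:gain} for $s=s_k$. We omit the index $k$ on $A,B,\ell,s,\theta$. Put
\[
\eta=\frac{\varepsilon B}{\Lambda},\qquad J=\frac A\eta=\frac{32\Lambda^2}{\varepsilon},\qquad I=\Big\lceil\frac{(\phi(3)+1)B}{\eta}\Big\rceil .
\]
Since $\varepsilon\le\frac14$,
\begin{equation}\label{eq:I}
B(\phi(3)+1)\le I\eta\le B(\phi(2)-1),\qquad B\phi(0)\le A/2 .
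\end{equation}
Stage $k$ is a path made of consecutive bumps, indexed by the integers $j$ with $-I\le j<J$. Bump $j$ has the sites $(j,u)$ with $u\in\ell^{-1}\mathbb Z\cap[-\rho,\rho]$; note that $\rho\ell$ is an integer. The site $(j,\rho)$ is identified with $(j+1,-\rho)$. Sites with $|u|=\rho$ are called \emph{junctions}. With $\{\cdot\}$ denoting the fractional part, the marks are
\begin{equation}\label{eq:marks}
y_{j,u}(t)=h_k+\eta\Big(j+\frac{u+\rho}{2\rho}\Big)+B\big(\phi(u)+\varepsilon\{t/\theta\}\,w(u)\big).
\end{equation}
Write $y^0$ for the mark of a site at the start of a period of length $\theta$, and $y^1=y^0+\varepsilon Bw(u)$ for its limit at the end of the period.

Some sites are grouped into ordered lists called \emph{lanes}, along which the rewiring will move agents.
\begin{itemize}
\item For each $u$ with $|u|<2$, split the sites $(j,u)$ according to $j$ modulo $\Lambda$. Each class, listed by decreasing $j$, is a \emph{down lane}.
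\item For each $u$ with $|u|$ in the closed middle half of $[3,\rho]$, split the sites $(j,u)$ according to $j$ modulo the integer $d=K\lambda\Lambda$. Each class, listed by increasing $j$, is an \emph{up lane}.
\end{itemize}
The lanes are disjoint. They are nonempty, because $\Lambda\eta=\varepsilon B$ and $d\eta=\varepsilon K\lambda B$ are both at most $B\le J\eta$.

\begin{lemma}\label{lem:stage}
Stage $k$ has the following properties.
\begin{enumerate}
\item[(i)] Every site other than a junction is valid. Each junction has a constant mark, which is at least $B/(2\ell)$ below the marks of its neighbors in the stage.
\item[(ii)] There are at most $4\Lambda\ell$ down lanes and at least $K\Lambda\ell$ up lanes.
\item[(iii)] Outside the down lanes, $y^1\ge y^0$. In every lane, the value $y^1$ at a site is at least the value $y^0$ at the next site.
\item[(iv)] In an up lane, the first site has $y^0\le h_k$ and the last has $y^1\ge h_{k+1}$.
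\item[(v)] Every site has $y^0\le h_{k+2}$. Every site in a down lane has $y^1\ge h_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Phi=\phi+\varepsilon\{t/\theta\}w$. Almost everywhere, $\Phi''\ge-5$. Moreover, $\Phi''\ge0$ for $|u|>1$, and $\Phi''\ge\lambda/2$ for $|u|>3$. At a site that is not a junction, $\Delta y$ equals $s$ times a weighted average of $\Phi''$ over $[u-1/\ell,u+1/\ell]$. Also $\dot y=\nu w(u)$, where $\nu=\varepsilon B/\theta$. The choice of $\theta$ gives
\[
\beta g(5s)\le\nu\le2\beta g(5s).
\]
Since $\ell\ge2$ and $3$ is a grid point, there are three cases.
\begin{itemize}
\item If $|u|\le\frac32$, then $\Delta y\ge-5s$ and $\dot y=-\nu\le-\beta g(5s)$.
\item If $\frac32<|u|\le3$, then $\Delta y\ge0$ and $\dot y\le0$.
\item If $3<|u|<\rho$, then $\Delta y\ge\lambda s/2$, and $\dot y\le2K\lambda\beta g(5s)\le\alpha g(\lambda s/2)$ by \eqref{eq:gain}.
\end{itemize}
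The site is valid in each case. Next, $\Phi(\rho)=0$, $\Phi'(\rho)=-1$ and convexity give $\Phi(\rho-1/\ell)\ge1/\ell$. The affine term in \eqref{eq:marks} changes by $\eta/(2\rho\ell)\le B/(2\ell)$ along each edge. This proves the claim about junctions.

(ii) Fewer than $4\ell$ grid points have $|u|<2$. The middle half of $[3,\rho]$ has length $1/(2\lambda)$, and $\ell/(2\lambda)$ is an integer. Counting both signs, at least $\ell/\lambda$ values of $u$ give up lanes, and each gives $K\lambda\Lambda$ of them.

(iii) Outside the down lanes $w\ge0$. One step along a down lane lowers $y^0$ by $\Lambda\eta=\varepsilon B\ge y^0-y^1$. One step along an up lane raises $y^0$ by $d\eta=y^1-y^0$.

(iv) The first site has $j+1\le-I+d$. By \eqref{eq:I},
\[
y^0\le h_k-I\eta+d\eta+B\phi(3)\le h_k .
\]
The last site has $j\ge J-d$, so $y^1\ge h_k+(j+d)\eta\ge h_{k+1}$.

(v) By \eqref{eq:I}, $y^0\le h_k+A+B\phi(0)\le h_k+\frac32A=h_{k+2}$. In a down lane,
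\[
y^1\ge h_k-I\eta+B\phi(2)-\varepsilon B\ge h_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
\textit{Step 1: layout of the ring.} An \emph{arm} is a path that contains the stages $0,\dots,m-1$ in this order. The last junction of stage $k$ has mark $h_{k+1}$. By \eqref{eq:I}, the first junction of stage $k+1$ has a smaller mark, by at most $A_{k+1}/2=A_k/4$. Join these two junctions by a path with $32\Lambda\ell_k$ edges, whose marks are constant in time and interpolate linearly. They fall by at most $B_k/(4\ell_k)$ per edge. Hence $\Delta y\ge0$ on this path, including its two ends, by Lemma~\ref{lem:stage}(i).

The arm also contains $m$ \emph{depots}. For $1\le k<m$, stretch the junction $(0,-\rho)$ of stage $k$ into a run of consecutive sites with mark $h_k$. The added sites form depot $k$. Depot $m$ is a run of sites with mark $h_m$, appended after the last junction of stage $m-1$. A depot may be empty, and its length may change at a switching time.

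The ring consists of four arms. Arms 1 and 2 are joined by an edge between their last sites, and so are arms 3 and 4. The two resulting paths are joined at both ends. Every site is then valid, except possibly the first site of each arm. These four sites have negative marks, because $h_0=0$.

\medskip
\textit{Step 2: rewiring.} A lane of stage $k$ may \emph{advance} at a positive multiple of $\theta_k$. The agent at its last site leaves, every other agent in it moves to the next site, and a new agent enters the first site.

For $k\le m-2$, let $N_k=\max\{1,\theta_{k+1}/\theta_k\}$. This is an integer, and $N_k\le N_*$. Each down lane of stage $k$ is made part of a \emph{team}, which also has one up lane of stage $k$, $N_k$ numbered up lanes of stage $k+1$, and $N_k$ numbered spare agents. Each down lane of stage $m-1$ forms a team with one up lane of that stage. The teams can be chosen disjoint. Indeed, stage $0$ must supply at most $4\Lambda\ell_0$ up lanes, and stage $k+1$ at most
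\[
4\Lambda\ell_{k+1}+4\Lambda\ell_kN_*\le K\Lambda\ell_{k+1}.
\]

A team with $k\le m-2$ works in rounds of length $N_k\theta_k=\max\{\theta_k,\theta_{k+1}\}$. At the start of a round its spares are in depot $k+2$.
\begin{itemize}
\item At time $j\theta_k$ of the round, for $j=1,\dots,N_k$, spare $j$ enters the down lane. The agent leaving the down lane enters the up lane of stage $k$. The agent leaving that lane goes to depot $k+1$ and becomes spare $j$.
\item At the end of the round, immediately after the last of these moves, each spare $j$ enters the $j$th up lane of stage $k+1$. The agent leaving that lane goes to depot $k+2$ and becomes spare $j$.
\end{itemize}
In a team of stage $m-1$, both lanes advance at every positive multiple of $\theta_{m-1}$, and the agent leaving each lane enters the other. All remaining agents keep their sites. Within a depot, spares are placed in a fixed order of team and number.

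Let $y_i(t)$ be the mark of the site occupied by agent $i$. By Lemma~\ref{lem:stage}(iii)--(v), $y_i$ does not increase at a switching time, with one exception. An agent that enters a down lane of stage $m-1$ passes from a mark at least $h_m$ to a mark at most $h_{m+1}$. Thus
\begin{equation}\label{eq:jump}
y_i(t)-y_i(t-)\le h_{m+1}-h_m=2^{-m-1}v
\end{equation}
at each positive multiple of $\tau$, and there are no other jumps.

\medskip
\textit{Step 3: size and period.} In each stage $I\le J\le C$. Hence an arm needs at most $C\sum_k\ell_k$ agents, including its spares. By Lemma~\ref{lem:scales}(ii), this is at most $n/4$ if $c_0$ is small enough. The agents left over stay permanently at the far end of a depot $m$. The ring now has exactly $n$ agents, and no agent ever leaves its arm.

Let $\bar\theta=\max_k\theta_k$, which is a multiple of every round length. Over each time interval $(j\bar\theta,(j+1)\bar\theta]$, the positions within a team undergo the same permutation. Each team has at most $M$ agents, for a constant $M$. The network therefore has period $M!\,\bar\theta$, and Lemma~\ref{lem:scales}(iii) gives the stated bound.

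\medskip
\textit{Step 4: comparison.} Let $\mathcal U$ be the set of agents in arms 1 and 2. Set $x_i(0)=v$ on $\mathcal U$ and $x_i(0)=0$ elsewhere. Take any solution, and let $t^*$ be its settling time. By Lemma~\ref{lem:contract}(i), $0\le x_i\le v$ on $[0,t^*)$. On this interval define
\[
z(t)=\max\Big\{0,\ \max_{i\in\mathcal U}\big(y_i(t)-x_i(t)\big)\Big\}.
\]
All initial marks are below $v$, so $z(0)=0$.

Suppose that $z(t)>0$ at a time between consecutive multiples of $\tau$. The agents of $\mathcal U$ form a path. Its two ends have negative marks, so they are not maximizers of $y-x$. Hence some interior maximizer $i$ has a neighbor that is not a maximizer. For this agent $\Delta y_i<e_i$. By \eqref{eq:order} and validity, at almost every such time,
\[
\dot x_i\ge f_i(\Delta y_i)\ge\underline f(\Delta y_i)\ge\dot y_i .
\]
Thus $z$ is nonincreasing between consecutive multiples of $\tau$. With \eqref{eq:jump}, this gives $z(t)\le2^{-m-1}vt/\tau$. Some agent of $\mathcal U$ always has mark $h_m$, so
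\[
\max_ix_i(t)\ge h_m-2^{-m-1}vt/\tau .
\]

The states $v-x_i$ solve \eqref{eq:node} with the functions $-f_i(-s)$, which satisfy the same assumptions. Applying the argument to arms 3 and 4 gives the same lower bound for $v-\min_ix_i(t)$. Adding the two bounds,
\[
V(x(t))\ge v\big(1-2^{-m}(2+t/\tau)\big)\qquad(t<t^*).
\]
Since $V(x(t))$ is continuous, $t^*\ge(2^m-2)\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound follows from Propositions~\ref{prop:dwell} and~\ref{prop:arb}, since $T(n,\tau)\le T(n,0)$. For the lower bound, let
\[
X=\min\{c_0S/\tau,\ 2^{c_0n/\gamma}\}.
\]
Since $\max\{1,X\}\ge\frac{c_0}2\min\{1+S/\tau,\,2^{c_0n/\gamma}\}$, it suffices to prove $T(n,\tau)\ge cS\max\{1,X\}^{\gamma-1}$. If $X^\gamma<4$, this is Lemma~\ref{lem:staticlow}. Otherwise put
\[
\tau'=c_0S/X\ge\tau,\qquad m=\lfloor\gamma\log_2X\rfloor .
\]
Then $2\le m\le c_0n$ and $2^m\le X^\gamma$.

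In the finite-time class, take $v=V_0$. Then $\tau'(2^m/v)^{1-p}\le\tau'XV_0^{p-1}=c_0n^{2p}$. In the fixed-time class, take $v=n^2X^{1/(q-1)}$. Then
\[
\tau'v^{q-1}=c_0n^{2q},\qquad\tau'(2^m/v)^{1-p}\le\tau'Xn^{2p-2}=c_0n^{2p}.
\]
In both classes Proposition~\ref{prop:slow} applies with dwell time $\tau'$, and
\[
T(n,\tau)\ge(2^m-2)\tau'\ge\tfrac14X^\gamma\tau'=\tfrac14c_0SX^{\gamma-1}.
\]
The number of different rings is at most the period divided by $\tau'$, which gives the last assertion.
\end{proof}

\begin{remark}\label{rem:sum}
In the arXiv version of Aldana-L\'opez et al.\ (2019b), the proof of Theorem~5 asserts that consensus holds once some graph has been active for a total time exceeding its static bound. Take $f_i(s)=\lfloor s\rceil^{1/2}+\lfloor s\rceil^{3/2}$. Their static bound is $O(n^3)$ on a ring, so the assertion would give $O(n^3)$ for any bounded number of rings. Theorem~\ref{th:main} with $\tau=1$ gives order $n^8$ with a bounded number of rings. That estimate therefore fails for large $n$. The qualitative conclusion, fixed-time consensus under arbitrary switching among connected graphs, does hold in the fixed-time class by Proposition~\ref{prop:arb}.
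\end{remark}

\subsection{Dynamic networks that include disconnected topologies}\label{ss:disc}

The last corollary of G\'omez-Guti\'errez et al.\ (2020) concerns networks that are connected only during part of each time window. The results above give the order of the settling time in the following version of that setting.

\begin{corollary}
Let \eqref{eq:node} belong to either class, with $p>0$, and let $0<\tau\le\min\{S,W\}$. Suppose that each window $[jW,(j+1)W)$ contains an interval of length $\tau$ on which one connected undirected graph, with weights at least one, is active. At other times, allow arbitrary digraphs with nonnegative weights. The worst-case settling time over these networks is at most $CW(S/\tau)^\gamma$. It is at least $cW(S/\tau)^\gamma$ if $C\le S/\tau\le e^{cn}$.
\end{corollary}

\begin{proof}
On any digraph, a maximizer of $x$ has $e_i\le0$ and a minimizer has $e_i\ge0$. Since $p>0$, $V$ is nonincreasing. The upper bound follows by applying Lemma~\ref{lem:step} once in each window.

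In the range stated for the lower bound, the proof of Theorem~\ref{th:main} has $X^\gamma\ge4$ and $\tau'=\tau$. Before each interval of length $\tau$ of its network, insert the edgeless graph for a time $W-\tau$. The state is constant during these pauses. The settling time is therefore at least $(2^m-2)W\ge cW(S/\tau)^\gamma$.
\end{proof}

\section{Benchmark: Worst-case settling time vs Network size}\label{sec:bench}

\subsection{Description and Motivation}

G\'omez-Guti\'errez et al.\ (2020) compared \eqref{eq:node} with \eqref{eq:edge} by simulation, having in mind agents that must work in networks of unforeseen size without retuning. For that purpose the worst case is a natural measure, and Theorem~\ref{th:main} allows the comparison to be made analytically.

\subsection{The edge-wise protocol}

The upper bound in the next lemma is the usual quadratic Lyapunov argument (Wang and Xiao, 2010; Aldana-L\'opez et al., 2019a), with the dependence on $n$ made explicit.

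\begin{lemma}\label{lem:edge}
Let $f$ be odd, continuous and nondecreasing, and let it satisfy \eqref{eq:sector} with $p>0$. For every $\tau\ge0$, the worst-case settling time of \eqref{eq:edge} over connected dynamic networks lies between $cS'$ and $CS'$. Here $S'=n^{1+p}V_0^{1-p}$ in the finite-time class and $S'=n^2$ in the fixed-time class.
\end{lemma}

\begin{proof}
The average $\bar x$ is constant. Let $U=\sum_i(x_i-\bar x)^2$, so that $U\le nV^2/4$. Apply Jensen's inequality to the convex function $sg(s)$ along a path from a minimizer to a maximizer. This gives
\[
\dot U=-2\sum_{i<j}a_{ij}(x_j-x_i)f(x_j-x_i)\le-2\alpha Vg(V/n).
\]
Hence $z=2\sqrt{U/n^3}\le V/n$ satisfies $\dot z\le-4\alpha g(z)/n^2$ while it is positive. Integration gives the upper bound.

For the lower bound, take a static path with unit weights and $x_j(0)=jv/n$. Put $d_j=x_{j+1}-x_j$ for $0<j<n$, and $d_0=d_n=0$. Then $\dot d_j=f(d_{j+1})-2f(d_j)+f(d_{j-1})$ for $0<j<n$, so $\max_jd_j\le v/n$ at all times. Let $k=\lfloor n/2\rfloor$. The sum $x_1+\dots+x_k$ has derivative $f(d_k)\le\beta g(v/n)$. To reach consensus it must increase by $k(n-k)v/(2n)\ge nv/9$. Take $v=V_0$ in the finite-time class and $v=n$ in the fixed-time class.
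\end{proof}

\subsection{Results}

Theorem~\ref{th:main} and Lemmas~\ref{lem:staticlow} and~\ref{lem:edge} give the orders in Table~\ref{tab:orders}.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
& \multicolumn{3}{c|}{Node-wise \eqref{eq:node}} & Edge-wise \eqref{eq:edge}\\
Class & static & fixed $\tau>0$ & $\tau=0$ & any $\tau$\\
\hline
Finite-time & $n^{2p}$ & $n^{2p/(1-p)}$ & $e^{\Theta(n)}$ & $n^{1+p}$\\
\quad $p=\frac12$ & $n$ & $n^2$ & $e^{\Theta(n)}$ & $n^{3/2}$\\
Fixed-time & $n^2$ & $n^{2/(1-p)+2/(q-1)}$ & $e^{\Theta(n)}$ & $n^2$\\
\quad $p=\frac12,\ q=\frac32$ & $n^2$ & $n^8$ & $e^{\Theta(n)}$ & $n^2$\\
\hline
\end{tabular}
\caption{Order of the worst-case settling time as $n\to\infty$, with $V_0$ fixed. The last column assumes the hypotheses of Lemma~\ref{lem:edge}. The numerical exponents are those of the benchmark in G\'omez-Guti\'errez et al.\ (2020).}
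\label{tab:orders}
\end{table}

\begin{corollary}
Let both protocols use the same $f$, as in Lemma~\ref{lem:edge}, and fix $\tau>0$ and $V_0$. Consider the ratio of the node-wise worst case to the edge-wise worst case as $n\to\infty$.
\begin{enumerate}
\item[(i)] In the finite-time class, the ratio tends to $0$ if $p<\sqrt2-1$ and to $\infty$ if $p>\sqrt2-1$. It stays between positive constants if $p=\sqrt2-1$.
\item[(ii)] In the fixed-time class, the ratio tends to $\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The difference $\frac{2p}{1-p}-(1+p)$ has the sign of $p^2+2p-1$. In the fixed-time class, $2\gamma>2$.
\end{proof}

The last result concerns predefined-time consensus, in which a gain is chosen to meet a deadline.

\begin{corollary}
Let the $f_i$ belong to the fixed-time class, let $T_c>0$, and consider $\dot x_i=\kappa f_i(e_i)$ with $\kappa>0$. Consensus holds by time $T_c$, from every initial state and on every connected dynamic network with dwell time $\tau$, if
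\[
\kappa\ge C\,\frac{n^2}{T_c}\min\Big\{\Big(1+\frac{T_c}\tau\Big)^{1-1/\gamma},\,e^{Cn}\Big\}.
\]
The same inequality with $c$ in place of $C$ is necessary.
\end{corollary}

\begin{proof}
Rescaling time shows that the worst case with gain $\kappa$ is $T(n,\kappa\tau)/\kappa$. For $\tau=0$ the claim is immediate from \eqref{eq:main}. For $\tau>0$, write $\kappa=\omega n^2/T_c$ and $N=T_c/\tau$. By \eqref{eq:main}, the worst case divided by $T_c$ is at most
\[
C\omega^{-1}\min\{(1+N/\omega)^{\gamma-1},\,e^{Cn}\},
\]
and at least the same expression with $c$ in place of $C$.

If $\omega\ge(1+N)^{1-1/\gamma}$, then $1+N/\omega\le2(1+N)^{1/\gamma}$. Conversely, $\omega\ge c(1+N/\omega)^{\gamma-1}$ implies both $\omega\ge c$ and $\omega^\gamma\ge cN^{\gamma-1}$. These two facts give sufficiency and necessity for the first term of the minimum. The exponential term is immediate.
\end{proof}

\begin{remark}
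These are worst-case statements, and the constants in the lower bound have not been optimized. They do not contradict simulations for one switching signal and networks of moderate size. They show that the growth seen in such simulations need not extend to all periodic switchings among rings.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

For node-wise power-law protocols on connected undirected graphs, switching multiplies the static worst-case settling time by a factor of order $(1+S/\tau)^{\gamma-1}$, until this factor becomes exponential in $n$. The exponent $\gamma$ is determined by the homogeneity degrees $p-1$ and, in the fixed-time class, $q-1$. The loss already occurs for periodic switching among rings, whereas edge-wise protocols with an odd continuous function have no such loss.

Several questions remain open. The constant in the exponent of $e^{\Theta(n)}$ has not been determined. For a fixed dwell time the construction uses a bounded but large number of rings, and it is not known how few suffice, in particular whether two do. Finally, the results do not cover nonlinearities that are not comparable to powers, or networks in which every graph is disconnected.

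\end{document}
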